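\documentclass[10pt, conference, letterpaper, twocolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\interior}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\operatorname{D}\!}

\begin{document}
\title{\LARGE \bf Incentive Design without Monotonicity:\\
A Fractional Social-Gradient Method and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who does not know the agents' costs can steer a strongly monotone game to the social optimum by integrating the social gradient. Without monotonicity this law can be unstable, even when every incentive induces a unique equilibrium. We replace the integrator by a fractional one and prove global convergence, at a rate independent of the number $n$ of agents, in every \emph{sectorial} game. Roughly, these are the games whose Jacobians avoid the negative real axis. They include all uniform $P$-matrix games and all games in which gradient play converges exponentially. The result holds for nonlinear costs and constrained actions, and it extends to agents who only track the equilibrium. We then prove three converses. If any law that adds past social gradients with nonnegative weights steers a game uniformly, the game is sectorial. Among classes of games defined by quadratic inequalities, either the fractional law reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds, or every planner needs $\Omega(n)$ rounds. Finally, for sector constant $M$ and condition number $\kappa$, the optimal dimension-free number of rounds is $\kappa^{\Theta(M)}\log(1/\epsilon)$, and the fractional law attains it.
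\end{abstract}

\section{Introduction}

In incentive design, a planner sets prices so that the Nash equilibrium of a population of self-interested agents minimizes a social cost. The agents' costs are private, so the planner has to work from observed responses. The sensitivity of the equilibrium to prices, which enters the hypergradient, can be measured by changing one price at a time. With $n$ agents this takes $n$ rounds, and each round requires the population to settle at a new equilibrium. It is therefore important to know which games can be steered in a number of rounds that does not grow with $n$.

Existing incentive laws use local cost information~\cite{liu,maheshwari}, or estimate a parametric model of the costs~\cite{ratliff,raid}. Vasileiou, Zhang and Zhang~\cite{vzz} showed that neither is needed in a strongly monotone game: it suffices to integrate the gradient of the social cost at the observed action. They asked whether monotonicity can be relaxed, and whether their two-timescale scheme can do without a known sublevel set of the planner's unknown objective. Strong monotonicity is much more than the problem needs in order to be well posed. For example, a $P$-matrix Jacobian already gives a unique equilibrium~\cite{fp,parise}, yet it can make the social-gradient flow unstable (Section~\ref{sec:example}).

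Neighboring fields meet the same barrier. Low-gain integral control is guaranteed to work when the steady-state map is monotone or contracting~\cite{desoer,simpson}. Markets with $P$-matrix Jacobians are classically stabilized by giving each price its own timescale~\cite{fisher,mcfadden}, which calls for $n$ separated timescales. Algorithms for non-monotone equations assume a Minty condition or a limited violation of it~\cite{ddj,minty}, or a symmetric Jacobian~\cite{su}. For \emph{linear} systems more is known. Polynomial iterations converge when the spectrum does not separate the origin from infinity~\cite{dtt}, and fractional dynamics tolerate eigenvalues in a sector wider than a half-plane~\cite{matignon}. The latter fact suggested our method. These spectral arguments give no global conclusion for nonlinear or constrained games, and the analysis of fractional gradient descent in~\cite{hai} relies on convexity.

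This paper introduces the \emph{fractional social-gradient law}, which weights the social gradient observed $s$ rounds ago by $s^{\alpha-1}$. First, we prove that for small $\alpha$ it converges globally in every sectorial game, in any absolute norm, with constants that involve neither $n$ nor the smoothness of the Jacobian (Theorem~\ref{thm:main}). To our knowledge, no earlier method has such a guarantee. Second, we show that no other choice of nonnegative weights reaches further (Theorem~\ref{thm:complete}). Third, we treat learning agents without a known sublevel set (Theorem~\ref{thm:learning}). Together these results address both questions of~\cite{vzz}. Fourth, we prove lower bounds against all randomized planners. They locate the threshold for dimension-free incentive design and show that the law has the optimal exponent up to a constant factor (Theorems~\ref{thm:dichotomy} and~\ref{thm:lower}).

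\textbf{Notation.}
We fix an absolute norm $\|\cdot\|$ on $\R^n$, meaning that $|u_i|\le|v_i|$ for all $i$ implies $\|u\|\le\|v\|$. Every weighted $\ell_q$ norm is absolute. Matrices carry the induced norm, and $\|\cdot\|_2$ is the Euclidean norm. For $I\subset\{1,\dots,n\}$, $\R^I$ is the subspace of vectors supported on $I$. The Jacobian of $F$ is $\D F$, and $\Pi_\X$ is the Euclidean projection onto $\X$. A $P$-matrix is a matrix whose principal minors are all positive.

\section{Problem Formulation}

Agent $i\in\{1,\dots,n\}$ chooses $x_i$ in a closed interval $\X_i$ with nonempty interior, bounded or not, and $\X=\prod_i\X_i$. Under the incentive $p\in\R^n$ it pays $\ell_i(x)+p_ix_i$. The private cost $\ell_i$ is $C^2$ near $\X$ and convex in $x_i$. Throughout, the pseudo-gradient $G_0=(\partial\ell_i/\partial x_i)_i$ is $L$-Lipschitz on $\X$. For $g\ge0$, consider the problem of finding $x\in\X$ with
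\begin{equation}\label{eq:vi}
(G_0(x)+gx+p)^\top(x'-x)\ge0,\quad\forall x'\in\X.
\end{equation}
For $g=0$ its solutions are the Nash equilibria under $p$. For $g>0$ they are the equilibria of an auxiliary game in which agent $i$ also pays $gx_i^2/2$. That game appears only in the analysis.

\begin{assumption}\label{ass:sector}
There are $M\ge1$ and $m>0$ such that, for every $g\ge0$, problem~\eqref{eq:vi} has a unique solution $x_g^*(p)$ for all $p$, and $x_g^*$ is $\frac{M}{m+g}$-Lipschitz.
\end{assumption}

We call such a game \emph{sectorial}, after the linear operators that obey the same resolvent bound~\cite{haase}. We write $x^*=x_0^*$ for the response map and $\kappa=L/m$. The assumption remains true when $M$ is increased or $m$ is decreased, so conservative constants may be used.

For $x\in\X$, let $I(x)=\{i:x_i\in\interior\X_i\}$. Let $A(x)$ be the principal submatrix of $\D G_0(x)$ indexed by $I(x)$, acting on $\R^{I(x)}$. The next lemma makes the assumption a pointwise condition.

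\begin{lemma}\label{lem:test}
Assumption~\ref{ass:sector} holds if and only if, for all $x\in\X$, $g\ge0$ and $v\in\R^{I(x)}$,
\begin{equation}\label{eq:test}
(m+g)\|v\|\le M\|(A(x)+g\I)v\|.
\end{equation}
\end{lemma}

Condition~\eqref{eq:test} is a uniform way of excluding eigenvalues in $(-\infty,0]$. It allows eigenvalues with negative real part, and for large $M$ it allows arguments close to $\pi$.

\begin{lemma}\label{lem:classes}
Assumption~\ref{ass:sector} holds in each of these cases.
\begin{enumerate}
\item[(i)] $G_0$ is $\mu$-strongly monotone. Then $M=1$ and $m=\mu$ in the Euclidean norm.
\item[(ii)] $\max_iv_i(\D G_0(x)v)_i\ge\mu\|v\|_\infty^2$ for some $\mu>0$ and all $x,v$. Then $M=L/\mu$ and $m=L$ in the $\ell_\infty$ norm. Such a $\mu$ exists if $\X$ is compact and every $\D G_0(x)$ is a $P$-matrix.
\item[(iii)] For some $\eta,\lambda>0$ and every $p$, all trajectories in $\X$ of $\dot x=\Pi_\X(x-\eta(G_0(x)+p))-x$ satisfy
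$\|x(t)-x^*(p)\|\le Me^{-\lambda t}\|x(0)-x^*(p)\|$. Then $m=\lambda/\eta$, with the same $M$.
\item[(iv)] $G_0$ is affine, $\X$ is compact, and every incentive induces a unique equilibrium.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. Case (i) is the setting of~\cite{vzz}. Case (iii) says that if the agents can learn the game exponentially fast by gradient play, no further structure is needed. Case (iv) covers every linear-quadratic game on a compact box whose response map is single-valued.

The planner knows the social cost $\Phi$, and hence a minimizer $x^\dagger\in\X$. Since only this point matters, we replace $\Phi$ by $\frac12\|x-x^\dagger\|_2^2$, whose gradient is $x-x^\dagger$. The unknown incentive $p^\dagger=-G_0(x^\dagger)$ satisfies $x^*(p^\dagger)=x^\dagger$. Moreover,
\begin{equation}\label{eq:interior}
\|p-p^\dagger\|\le L\|x^*(p)-x^\dagger\|\quad\text{if }x^*(p)\in\interior\X,
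\end{equation}
because then $p=-G_0(x^*(p))$.

\section{Fractional Social-Gradient Incentive Adaptation}

In this section the planner observes $x_k=x^*(p_k)$ after issuing $p_k$. The \emph{fractional social-gradient law} of order $\alpha$ and gain $\beta$ is
\begin{equation}\label{eq:law}
p_k=p_0+\beta\sum_{s=1}^ks^{\alpha-1}(x_{k-s}-x^\dagger).
\end{equation}
Each price depends only on the past actions of the agent who pays it. The order $\alpha=1$ gives the Euler discretization of the social-gradient flow of~\cite{vzz}. Write $w_s=\beta s^{\alpha-1}$ and $g_k=\sum_{s=1}^kw_s$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:sector} holds, $0<\alpha\le1/(8M)$ and $\beta=\alpha m$. For every $p_0\in\R^n$ and $k\ge0$, law~\eqref{eq:law} satisfies
\begin{align}
\|x_k-x^\dagger\|&\le\frac{2M}{m}\,\frac{\|p_0-p^\dagger\|}{(k+1)^\alpha},\label{eq:rate}\\
\|p_k-p^\dagger\|&\le4M\|p_0-p^\dagger\|.\label{eq:bounded}
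\end{align}
The same bounds hold for any $p^\dagger$ with $x^*(p^\dagger)=x^\dagger$. If $x^\dagger\in\interior\X$, then also $p_k\to p^\dagger$.
\end{theorem}

If the actions changed slowly, \eqref{eq:law} would read $p_k\approx p_0+g_k(x_k-x^\dagger)$. The agents would then be at the equilibrium of the auxiliary game with penalty $g_k$, and this penalty grows without bound. The difficulty is to prove that the actions do change slowly, on every timescale. We do so by comparing two rounds at distance $h$ through the auxiliary game with penalty $g_h$. The error of this comparison carries a factor $\alpha$ and can be absorbed, as in the perturbation proof of Schauder estimates~\cite{gt}.

\begin{lemma}\label{lem:core}
Let $M\ge1$, $m>0$, and let $Y:\R^n\to\R^n$ satisfy $Y(p^\dagger)=0$ and
\begin{equation}\label{eq:secant}
(m+g)\|Y(p)-Y(p')\|\le M\|p-p'-g(Y(p)-Y(p'))\|
\end{equation}
for all $p,p'$ and $g\ge0$. With $\alpha,\beta$ as in Theorem~\ref{thm:main}, let $p_k=p_0+\sum_{s=1}^kw_sy_{k-s}$, where $y_k=Y(p_k)$. Put $b=p_0-p^\dagger$. Then
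\begin{equation}\label{eq:core}
\|y_k\|\le\frac{2M\|b\|}{m(k+1)^\alpha},\qquad
\|p_k-p^\dagger-g_ky_k\|\le2\|b\|.
\end{equation}
\end{lemma}
\begin{proof}
Comparison with an integral gives
\begin{equation}\label{eq:gain}
m(h+1)^\alpha\le m+g_h,\qquad g_h\le mh^\alpha.
\end{equation}
We also use that $\sum_{u=1}^j\varphi(u)\le\int_0^{j+1}\varphi$ for every nonnegative convex function $\varphi$ on $(0,j+1)$. Fix a horizon $K\ge1$ and define the finite quantities
\begin{align*}
H_0&=\max_{0\le k\le K}(k+1)^\alpha\|y_k\|,\\
H_1&=\max_{0\le j<k\le K}(j+1)^{1/2}(k-j)^{\alpha-1/2}\|y_k-y_j\|.
\end{align*}

\emph{Step 1: the increments control the size.} For $k\le K$,
\[p_k-p^\dagger-g_ky_k=b+\sum_{s=1}^kw_s(y_{k-s}-y_k).\]
The $s$-th summand has norm at most $\beta H_1(s(k+1-s))^{-1/2}$. Since $\int_0^{k+1}(s(k+1-s))^{-1/2}ds=\pi$,
\begin{equation}\label{eq:step1}
\|p_k-p^\dagger-g_ky_k\|\le\|b\|+\pi\beta H_1.
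\end{equation}
Apply~\eqref{eq:secant} to $p_k,p^\dagger$ with $g=g_k$. By~\eqref{eq:gain} and $M\beta/m\le1/8$,
\begin{equation}\label{eq:H0}
H_0\le\frac Mm\|b\|+\frac\pi8H_1.
\end{equation}

\emph{Step 2: the size controls the increments.} Let $0\le j<k\le K$ and $h=k-j$. The recursion gives
\[p_k-p_j=\sum_{s=1}^hw_sy_{k-s}-\sum_{u=1}^j(w_u-w_{u+h})y_{j-u}.\]
Also $g_h=\sum_{u=1}^j(w_u-w_{u+h})+g_k-g_j$. Hence
\begin{align*}
p_k-p_j&-g_h(y_k-y_j)=\sum_{s=1}^hw_s(y_{k-s}-y_k)\tag{i}\\
&+\sum_{u=1}^j(w_u-w_{u+h})(y_j-y_{j-u})\tag{ii}\\
&+(g_k-g_j)y_j.\tag{iii}
\end{align*}
Let $\theta=\sqrt{h/(j+1)}$. In term (i) we have $k-s\ge j$, so its norm is at most
\[\beta H_1(j+1)^{-1/2}\sum_{s=1}^hs^{-1/2}\le2\beta H_1\theta.\]
In term (ii), $(u/(u+h))^{1-\alpha}\ge u/(u+h)$ implies $0\le w_u-w_{u+h}\le w_uh/(u+h)$. Its norm is thus at most
\[\beta H_1\sum_{u=1}^j\frac{h}{(u+h)\sqrt{u(j+1-u)}}.\]
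The summand is log-convex in $u$, and its integral over $(0,j+1)$ equals $\pi\sqrt{h/(h+j+1)}$. So term (ii) has norm at most $\pi\beta H_1\theta$. Since $\alpha\le1/2$, term (iii) has norm at most
\[\beta H_0\sum_{u=j+1}^k\frac1u\Big(\frac u{j+1}\Big)^{\alpha}
\le\frac{\beta H_0}{\sqrt{j+1}}\sum_{u=j+1}^ku^{-1/2}\le2\beta H_0\theta.\]
Now apply~\eqref{eq:secant} to $p_k,p_j$ with $g=g_h$. By~\eqref{eq:gain},
\[mh^\alpha\|y_k-y_j\|\le M\beta\theta\big((2+\pi)H_1+2H_0\big).\]
Divide by $m\theta$ and maximize over $j,k$. This gives $8H_1\le(2+\pi)H_1+2H_0$, and therefore $H_1\le H_0$.

\emph{Step 3.} By~\eqref{eq:H0}, $H_1\le H_0\le2M\|b\|/m$. The right side of~\eqref{eq:step1} is then at most $(1+\pi/4)\|b\|$. As $K$ is arbitrary, \eqref{eq:core} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:vi}, $x^*(p)=x_g^*(p-gx^*(p))$ for every $g\ge0$. The Lipschitz bound on $x_g^*$ thus gives~\eqref{eq:secant} for $Y=x^*-x^\dagger$. Lemma~\ref{lem:core} yields~\eqref{eq:rate} and, with~\eqref{eq:gain},
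$\|p_k-p^\dagger\|\le2\|b\|+g_k\|y_k\|\le(2+2M)\|b\|$.
The last claim follows from~\eqref{eq:interior}.
\end{proof}

Restarting the law makes the convergence geometric. An \emph{epoch} of length $T$ runs~\eqref{eq:law} up to $p_T$, which becomes the initial incentive of the next epoch. When $x^\dagger\in\interior\X$, choose $\rho>0$ such that the closed ball of radius $\rho$ around $x^\dagger$ lies in $\interior\X$. Take $\rho=\infty$ if $\X=\R^n$.

\begin{corollary}\label{cor:restart}
In the setting of Theorem~\ref{thm:main}, let $x^\dagger\in\interior\X$, $\|p_0-p^\dagger\|\le R$, and
\begin{equation}\label{eq:T}
(T+1)^\alpha\ge\max\{1+5\kappa,\ 2MR/(m\rho)\}.
\end{equation}
Then $\|p_T-p^\dagger\|\le L\|x_T-x^\dagger\|\le\frac12\|p_0-p^\dagger\|$. In particular, if $\X=\R^n$ and $\alpha=1/(8M)$, the restarted law reduces $\|x-x^\dagger\|$ by a factor $\epsilon\in(0,1)$ within
\begin{equation}\label{eq:upper}
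(1+5\kappa)^{8M}\lceil\log_2(1/\epsilon)\rceil\quad\text{rounds}.
\end{equation}
\end{corollary}
\begin{proof}
By~\eqref{eq:rate}, $x_T\in\interior\X$, so~\eqref{eq:interior} applies. By~\eqref{eq:gain}, $g_T\ge5L$. The second bound in~\eqref{eq:core} then gives $4L\|y_T\|\le2\|b\|$. If $\X=\R^n$, then also $\|b\|\le L\|y_0\|$, so an epoch of length $\lfloor(1+5\kappa)^{8M}\rfloor$ halves $\|y\|$.
\end{proof}

\begin{remark*}
The constants need not be known. In epoch $j$, take $\alpha=1/(8j)$, $\beta=\alpha/j$ and $T=j^{24j}$, and first project the initial incentive onto $[-j,j]^n$. For large $j$, Assumption~\ref{ass:sector} holds with $m=1/j$, and~\eqref{eq:T} holds because $R=O(j)$ and $(T+1)^\alpha\ge j^3$. For large $j$ the projection also does not increase the distance to $p^\dagger$. By Corollary~\ref{cor:restart} and~\eqref{eq:bounded}, this single law gives $(x_k,p_k)\to(x^\dagger,p^\dagger)$ in every sectorial game with $x^\dagger\in\interior\X$.
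\end{remark*}

We next show that no other weights do better. Call a law \emph{positive} if
\[p_k=p_0+\sum_{j<k}w_{kj}(x_j-x^\dagger)\]
for fixed weights $w_{kj}\ge0$. This includes arbitrary positive step sizes, heavy-ball momentum and restarts. Say that a law \emph{steers a game uniformly} if $x^*$ is single-valued on $\R^n$ and there are numbers $c_k\to0$ such that $\|x_k-x^\dagger\|\le c_k\|p_0-p^\dagger\|$ for all $k\ge0$ and all $p_0,p^\dagger\in\R^n$, where $x^\dagger=x^*(p^\dagger)$.

\begin{theorem}\label{thm:complete}
For any game, the following are equivalent.
\begin{enumerate}
\item[(i)] The game is sectorial.
\item[(ii)] Law~\eqref{eq:law} steers it uniformly for some $\alpha,\beta>0$.
\item[(iii)] Some positive law steers it uniformly.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). Fix $x^\dagger\in\X$ with $I=I(x^\dagger)$ nonempty, and put $A=A(x^\dagger)$. Let $p^\dagger$ be a strict incentive for $x^\dagger$, as defined in Appendix~\ref{app:proofs}.

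The bound for $k=0$ says that $x^*$ is $c_0$-Lipschitz. By the first part of the proof of Lemma~\ref{lem:test}, $B=A^{-1}$ exists and $\|B\|\le c_0$. By the inverse function theorem and uniqueness, $x^*$ maps a neighborhood of $p^\dagger$ in $p^\dagger+\R^I$ into $x^\dagger+\R^I$, with derivative $-B$ at $p^\dagger$. For small $b=p_0-p^\dagger\in\R^I$, we therefore have $x_k-x^\dagger=-Bq_k(B)b+o(\|b\|)$, where the polynomials $q_k$ are defined by
\[q_k(t)=1-t\sum_{j<k}w_{kj}q_j(t).\]
Thus $\|q_k(B)\|\le Lc_k$. Fix $K$ with $Lc_K\le1/2$. By induction, $q_K(-s)\ge1$ for all $s\ge0$.

Put $m=1/(2c_0)$, and let $g\ge m$ and $s=1/g$. There is a polynomial $Q$ in two variables, depending only on $q_K$, such that
\[q_K(-s)\I-q_K(B)=Q(s,B)(B+s\I).\]
We have $\|Q(s,B)\|\le C$ for a constant $C$ that depends only on $q_K$ and $c_0$. Since $B+s\I=sB(A+g\I)$,
\[\tfrac12\|v\|\le\frac{Cc_0}{g}\|(A+g\I)v\|,\quad v\in\R^I.\]
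For $0\le g\le m$, we have directly $\|(A+g\I)v\|\ge m\|v\|$. So~\eqref{eq:test} holds with $M=\max\{2,4Cc_0\}$, which does not depend on $x^\dagger$. Lemma~\ref{lem:test} gives (i).
\end{proof}

Lemma~\ref{lem:core} also lets the agents find the equilibrium on their own. Let $F(z)=G_0(\Pi_\X z)+z-\Pi_\X z$ be the normal map~\cite{fp}. Agent $i$ can evaluate $F_i$ from $z_i$ and its own marginal cost, so the following rule is uncoupled. It applies in particular to all games of Lemma~\ref{lem:classes}(ii).

\begin{corollary}\label{cor:uncoupled}
Suppose Assumption~\ref{ass:sector} holds. Put $M'=1+(1+L)M$ and $\alpha=1/(8M')$, and let
\[z_k=z_0-\alpha\sum_{s=1}^ks^{\alpha-1}F(z_{k-s}).\]
With $z^*=x^*(0)-G_0(x^*(0))$,
\[\|\Pi_\X z_k-x^*(0)\|\le\frac{2MM'}{m}\,\frac{\|z_0-z^*\|}{(k+1)^\alpha}.\]
\end{corollary}
\begin{proof}
For $g>0$, put $x=\Pi_\X z$ and $r=z+gF(z)$. Since $z-x$ is normal to $\X$ at $x$, we have $x=x^*_{1/g}(-r/g)$. Writing $\Delta$ for the difference between two values of $z$, this gives $\|\Delta x\|\le M\|\Delta r\|$. The identity $(1+g)F(z)=r-x+G_0(x)$ then gives $(1+g)\|\Delta F\|\le M'\|\Delta r\|$, and $g=0$ follows by continuity. So $Y=-F$ satisfies~\eqref{eq:secant} with constants $M'$ and $1$, and it vanishes at $z^*$. Apply Lemma~\ref{lem:core} and use $\Pi_\X z=x^*(-F(z))$.
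\end{proof}

\section{Incentive Adaptation under Equilibrium Tracking Dynamics}

We now let the agents follow an unknown learning rule, as in~\cite{vzz}:
\begin{equation}\label{eq:agents}
x_{k+1}=x_k+a_k(f(x_k,p_k)-x_k).
\end{equation}
The planner holds the incentive at a value $p^{(l)}$ for $k_l\le k<k_{l+1}$. It then observes $x_{k_{l+1}}$ and treats it as the response to $p^{(l)}$. With these observations it runs~\eqref{eq:law} in epochs of $T$ revisions. The initial incentive of each epoch is projected onto a compact box $\mathcal B$ that contains $p^\dagger$. Any such box will do, however large.

\begin{assumption}\label{ass:learning}
The set $\X$ is compact and $f:\X\times\R^n\to\X$ is locally Lipschitz. For each compact set of incentives there is a class-$\mathcal{KL}$ function $\phi$ such that, for $p$ in that set, all solutions in $\X$ of $\dot x=f(x,p)-x$ satisfy
$\|x(t)-x^*(p)\|\le\phi(\|x(0)-x^*(p)\|,t)$.
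Moreover, $a_k\in(0,1]$, $a_k\to0$, and $\sum_{k=k_l}^{k_{l+1}-1}a_k\to\infty$ as $l\to\infty$.
\end{assumption}

The last condition is the timescale separation. Given steps $\beta_k=o(a_k)$ with $\sum_k\beta_k=\infty$, as in~\cite{vzz}, it holds if the planner revises whenever $\sum_{j\le k}\beta_j$ passes an integer.

\begin{theorem}\label{thm:learning}
Suppose Assumptions~\ref{ass:sector} and~\ref{ass:learning} hold and $x^\dagger\in\interior\X$. Choose $\alpha,\beta$ as in Theorem~\ref{thm:main}, and $T$ as in~\eqref{eq:T} with $R$ the diameter of $\mathcal B$. Then $(x_k,p_k)\to(x^\dagger,p^\dagger)$ from every initial condition.
\end{theorem}

The proof uses the following tracking lemma.

\begin{lemma}\label{lem:tracking}
Under Assumptions~\ref{ass:sector} and~\ref{ass:learning}, if $(p^{(l)})_l$ is bounded, then $e_l=x_{k_{l+1}}-x^*(p^{(l)})\to0$. If also $p^{(l)}\to p^\dagger$, then $x_k\to x^\dagger$.
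\end{lemma}
\begin{proof}
Fix $\tau>0$. Suppose $k_l\le k\le k'\le k_{l+1}$ and $t=\sum_{i=k}^{k'-1}a_i\le\tau+1$. Between $k$ and $k'$, \eqref{eq:agents} is an Euler scheme for a Lipschitz vector field on the convex invariant set $\X$. Gr\"onwall's inequality gives a constant $C_\tau$ with
\[\|x_{k'}-x^*(p^{(l)})\|\le\phi(\|x_k-x^*(p^{(l)})\|,t)+C_\tau\sup_{i\ge k}a_i.\]
If $\sum_{i=k_l}^{k'-1}a_i\ge\tau$, choose $k$ with $t\in[\tau,\tau+1]$. The bound is then at most $\phi(\operatorname{diam}\X,\tau)+o(1)$ as $l\to\infty$. Taking $k'=k_{l+1}$ and letting $\tau\to\infty$ proves the first claim. For the remaining $k'$, choose $k=k_l$. If $p^{(l)}\to p^\dagger$, then $x_{k_l}=x^*(p^{(l-1)})+e_{l-1}\to x^\dagger$, so the bound is $o(1)$. The two cases together prove the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Each epoch starts in $\mathcal B$ and has $T$ revisions, and $\X$ is compact. So the incentives are bounded, and by Lemma~\ref{lem:tracking} the largest observation error $\epsilon_j$ in epoch $j$ tends to zero.

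Compare epoch $j$ with the exact law~\eqref{eq:law} started at the same incentive. Since $x^*$ is Lipschitz, induction over the $T$ revisions shows that the two incentive sequences differ by at most $C\epsilon_j$, with $C$ independent of $j$. Let $r_j$ be the distance from $p^\dagger$ at the start of epoch $j$. Projection onto $\mathcal B$ does not increase this distance, because the norm is absolute. Corollary~\ref{cor:restart} gives $r_{j+1}\le r_j/2+C\epsilon_j$, so $r_j\to0$. By~\eqref{eq:bounded}, every incentive in epoch $j$ is within $4Mr_j+C\epsilon_j$ of $p^\dagger$. Lemma~\ref{lem:tracking} completes the proof.
\end{proof}

\section{Limits of Hypergradient-Free Incentive Design}

This section allows arbitrary planners. Let $\X=\R^n$, with the Euclidean norm. A \emph{planner} is any measurable, possibly randomized, rule that starts at $p_0=0$ and chooses $p_k$ from the exact responses $x^*(p_0),\dots,x^*(p_{k-1})$. It may be centralized and tailored to a class of games. It \emph{attains accuracy $\epsilon$ in $N$ rounds} on the class if, for each game and target,
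\[\|x^*(p_N)-x^\dagger\|_2\le\epsilon\|x^*(0)-x^\dagger\|_2\]
with probability greater than $1/2$.

For a compact convex set $\K\subset\R^2$, let $\mathcal G(\K)$ consist of the games, with any number of agents, such that for all $x\ne x'$,
\[(a,b)=\frac{\big(\Delta x^\top\Delta G_0,\ \|\Delta G_0\|_2^2\big)}{\|\Delta x\|_2^2}\in\K,\]
where $\Delta x=x-x'$ and $\Delta G_0=G_0(x)-G_0(x')$. This is a version of the scaled relative graph of~\cite{srg}. Lipschitz continuity, strong monotonicity, cocoercivity, hypomonotonicity, cohypomonotonicity and a Lipschitz inverse each confine $(a,b)$ to a half-plane. So any combination of them that includes a Lipschitz bound defines such a class.

Let $\Lambda=\{\lambda\in\R:(\lambda,\lambda^2)\in\K\}$. We assume that $\Lambda$ contains some $\mu>0$, so that the class contains a game of identical uncoupled agents. We also assume $0\notin\Lambda$, which excludes the game with $G_0=0$.

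\begin{theorem}\label{thm:dichotomy}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\Lambda\subset(0,\infty)$, and for every $\epsilon\le1/2$ the restarted law~\eqref{eq:law} attains accuracy $\epsilon$ on $\mathcal G(\K)$ in $C\log(1/\epsilon)$ rounds.
\item[(ii)] $\Lambda$ contains a negative number, and for large $n$ no planner attains accuracy $\epsilon_0$ in fewer than $cn$ rounds, even on the linear-quadratic games in $\mathcal G(\K)$.
\end{enumerate}
The positive constants $C$, $c$ and $\epsilon_0$ depend only on $\K$.
\end{theorem}

Thus, on these classes, the fractional law succeeds whenever any planner can avoid the order of $n$ rounds that it takes to measure the sensitivity matrix. The next theorem shows that the exponential dependence on $M$ in~\eqref{eq:upper} is also unavoidable.

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $\kappa\ge4$ and $\epsilon\in(0,1/2)$. For all large $n$, no planner attains accuracy $\epsilon$ in
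\[N\le\tfrac14\kappa^{M/2}\ln\frac1{2\epsilon}\]
rounds on the linear-quadratic games that satisfy Assumption~\ref{ass:sector} with constant $M$, $m=1$ and $L=\kappa$.
\end{theorem}

Both proofs embed a matrix in a game. Let $B\in\R^{d\times d}$ be invertible, $v\in\R^d$ and $\mu>0$. Take an integer $q>1+\|B^{-1}\|_2/\mu$, and suppose $d=\lfloor n/q\rfloor$. Let the columns of $J\in\R^{n\times d}$ be the normalized indicators of $d$ disjoint groups of $q$ agents. Set $x^\dagger=0$ and
\begin{equation}\label{eq:embed}
G_0(x)=\big(JB^{-1}J^\top+\mu(\I-JJ^\top)\big)(x-Jv).
\end{equation}
The diagonal entries of this matrix are at least $\mu-(\mu+\|B^{-1}\|_2)/q>0$. So $G_0$ is the pseudo-gradient of quadratic costs that are strongly convex in each agent's own action. The response is
\[x^*(p)=J(v-BJ^\top p)-\mu^{-1}(\I-JJ^\top)p.\]
Given $v$, it can be computed from one product with $B$. Also $\|x^*(p)\|_2\ge\|v-BJ^\top p\|_2$ and $\|x^*(0)\|_2=\|v\|_2$.

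We build $B$ from a random orthogonal matrix. Hiding a direction in this way is a standard device in matrix-vector lower bounds; see, e.g.,~\cite{simchowitz}. We need a version that counts products with the transpose separately. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:haar}
Let $U$ be Haar distributed on the orthogonal group of $\R^d$. Let $u_0$ be a fixed unit vector and $u_j=(U^\top)^ju_0$. Suppose an adaptive randomized algorithm uses at most $Q$ products with $U$ and at most $t$ products with $U^\top$, and outputs $\xi$ with $\|\xi\|_2\le1$. If $K=Q+2t+1\le d/2$, then
\[\E\,(u_{t+1}^\top\xi)^2\le2(t+1)K/d.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose $\Lambda\subset(0,\infty)$. Every pair $(a,b)$ that arises from a game has $b\ge a^2$, and
\[\frac{\|\Delta G_0+g\Delta x\|_2^2}{\|\Delta x\|_2^2}=(a+g)^2+(b-a^2).\]
For $g\ge0$, the right side has no zero on $\K\cap\{b\ge a^2\}$, since a zero would put $-g$ in $\Lambda$. Its ratio to $(1+g)^2$ tends to one uniformly as $g\to\infty$. By compactness this ratio is at least $M^{-2}$, for some $M\ge1$ depending only on $\K$. Letting $x'\to x$ gives~\eqref{eq:test} with $m=1$. The constant $L$ is also bounded in terms of $\K$, so (i) follows from Corollary~\ref{cor:restart}.

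Suppose instead that $-\nu\in\Lambda$ with $\nu>0$. In~\eqref{eq:embed}, take $v=u_0$ and $B=\sigma(U+\theta\I)$, where
\[\sigma=\frac{\mu+\nu}{2\mu\nu},\qquad\theta=\frac{\nu-\mu}{\nu+\mu}.\]
Since $\|B^{-1}\|_2\le\max\{\mu,\nu\}$, the group size $q$ can be fixed in terms of $\K$. For $x=By$, expanding $\|x-\sigma\theta y\|_2^2=\sigma^2\|y\|_2^2$ gives
\[\|y\|_2^2=\mu\nu\|x\|_2^2+(\mu-\nu)x^\top y.\]
The same identity holds for $y=\mu x$, and hence for the increments of~\eqref{eq:embed}. Together with $b\ge a^2$, it places $(a,b)$ on the segment between $(\mu,\mu^2)$ and $(-\nu,\nu^2)$. The game is therefore in $\mathcal G(\K)$.

The vector $\xi=\sigma J^\top p_N$ is computed with $N-1$ products with $U$ and none with $U^\top$. Put $\gamma=1-|\theta|>0$, $r=u_0-(U+\theta\I)\xi$ and $z=(\I+\theta U)^{-1}u_0$. Then $\|z\|_2\le1/\gamma$ and $(U^\top+\theta\I)z=u_1$. Also $z^\top u_0\ge1/2$, because
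\[2z^\top u_0-1=\|z\|_2^2-\|z-u_0\|_2^2=(1-\theta^2)\|z\|_2^2.\]
If $\|r\|_2\le\gamma/4$, then $\|\xi\|_2\le2/\gamma$ and $u_1^\top\xi=z^\top u_0-z^\top r\ge1/4$. Thus $u_1^\top\xi/\|\xi\|_2\ge\gamma/8$. By Lemma~\ref{lem:haar} with $t=0$ and Markov's inequality, this has probability at most $1/2$ when $N\le\gamma^2d/256$. For some fixed $U$, the planner then succeeds with probability at most $1/2$. This proves (ii) with $\epsilon_0=\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the game.} Let $\omega=1-2\kappa^{-M/2}\in[1/2,1)$. On the circle $|\zeta|=1$, consider the function
\[(1-\omega/\zeta)(1-\omega\zeta)^{2/M-1}.\]
Its modulus is $|1-\omega\zeta|^{2/M}$, whose extreme values have ratio less than $\kappa$. Its argument has absolute value at most $(2-2/M)\arcsin\omega<\pi-\pi/M$. Replace the second factor by a Taylor polynomial of high degree and rescale. This gives a real polynomial $\chi$ such that $\psi(\zeta)=(1-\omega/\zeta)\chi(\zeta)$ satisfies
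\[1/\kappa\le|\psi|\le1,\qquad|\arg\psi|\le\pi-\pi/M\]
on the circle. In~\eqref{eq:embed}, take $\mu=\kappa$, $q=3$, and
\[B=(\I-\omega U^\top)\chi(U),\qquad v=\sum_{j=0}^{D-1}\omega^jU^ju_0.\]
Here $D$ is fixed so that $S_D=\sum_{j<D}\omega^{2j}$ exceeds a quarter of $S_\infty=\sum_{j\ge0}\omega^{2j}$.

The Jacobian $\D G_0$ is a normal matrix. Each eigenvalue $\lambda$ has $1\le|\lambda|\le\kappa$ and $|\arg\lambda|\le\pi-\pi/M$. For $g\ge0$,
\begin{align*}
|\lambda+g|&\ge(|\lambda|+g)\cos\tfrac{\arg\lambda}{2}\\
&\ge(1+g)\sin\tfrac{\pi}{2M}\ge(1+g)/M.
\end{align*}
By Lemma~\ref{lem:test}, the game belongs to the stated class.

\emph{Step 2: the planner.} We may assume $N\ge1$. The vector $\xi=\chi(U)J^\top p_N$ is computed with $N-1$ products with $U^\top$, and a number of products with $U$ that does not depend on $d$. By Lemma~\ref{lem:haar}, $|u_N^\top\xi|=o(1)\|\xi\|_2$, where $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, uniformly over planners. The same lemma, with output $u_0$, gives $u_j^\top u_0=o(1)$ for each $j\ge1$. Hence the vectors $U^ju_0$, $j\in\mathbb Z$, are asymptotically orthonormal. For
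\[z=(\I-\omega U)^{-1}u_N=\sum_{j\ge0}\omega^jU^{j-N}u_0,\]
it follows that, in probability,
\[\|z\|_2^2\to S_\infty,\quad\|v\|_2^2\to S_D,\quad z^\top v\to\omega^NS_D.\]

Let $r=v-BJ^\top p_N=v-(\I-\omega U^\top)\xi$, so that $z^\top r=z^\top v-u_N^\top\xi$. On the event $\|r\|_2\le\epsilon\|v\|_2$, we have $\|\xi\|_2\le2/(1-\omega)^2$, and therefore
\[\epsilon\sqrt{S_DS_\infty}\ge\omega^NS_D-o(1).\]
But $\omega\ge\exp(-4\kappa^{-M/2})$ gives $\omega^N\ge2\epsilon$, and $S_D>S_\infty/4$. So $\omega^NS_D>\epsilon\sqrt{S_DS_\infty}$, and the probability of the event tends to zero. Averaging over $U$ gives a fixed game on which the planner fails.
\end{proof}

\section{An Example}\label{sec:example}

Consider three agents on a directed cycle, with $\X=[-1,1]^3$ and
\[\ell_i(x)=\tfrac12x_i^2+3x_ix_{i+1},\qquad x_4=x_1.\]
The Jacobian $A=\D G_0$ has principal minors $1$, $1$ and $28$ of orders one, two and three. Hence every incentive induces a unique equilibrium. The eigenvalues of $A$ are $4$ and $\lambda_\pm=(-1\pm3\sqrt3\,\mathrm i)/2$.

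At any interior target, the social-gradient flow $\dot p=x^*(p)-x^\dagger$ has linearization $-A^{-1}$. Two of its eigenvalues have real part $1/14$, so $p^\dagger$ is unstable. This is not a failure of the agents' learning. Gradient play with speeds $(1,1,1/12)$ has characteristic polynomial $s^3+\frac{25}{12}s^2+\frac76s+\frac73$ at an interior equilibrium, and this polynomial is Hurwitz.

The matrix $A$ is normal, and $|\lambda_\pm+g|^2=g^2-g+7$. Each $2\times2$ principal block has the form $\I+3E$, with $E^2=0$ and $\|E\|_2=1$. It follows that~\eqref{eq:test} holds with $M=4$ and $m=1$. By Theorem~\ref{thm:main}, law~\eqref{eq:law} with $\alpha=\beta=1/32$ converges to every target from every initial incentive.

\section{Concluding Remarks}

Incentive design without hypergradients is limited by negative real spectrum, rather than by a lack of monotonicity. A decentralized law with power-law memory steers every sectorial game, and no positive law steers any other game uniformly. On classes defined by quadratic inequalities, leaving the sectorial regime forces every planner to spend $\Omega(n)$ rounds. Within it, \eqref{eq:upper} and Theorem~\ref{thm:lower} determine the dimension-free complexity as $\kappa^{\Theta(M)}\log(1/\epsilon)$ for $M\ge2$, $\kappa\ge4$ and $\epsilon\le1/4$.

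Two questions remain. First, the best exponent lies between $M/2$ and a constant multiple of $M$, and we have not determined it. The constants in Theorem~\ref{thm:main} are conservative, and for monotone games the usual methods are faster. Second, we have assumed, as in~\cite{vzz}, that each agent can be charged its own price. Anonymous or budget-constrained incentives are not covered.

\appendices
\section{Proofs of Supporting Lemmas}\label{app:proofs}

The \emph{face} of $\bar x\in\X$ consists of the points $x\in\X$ that have $I(x)=I(\bar x)$ and agree with $\bar x$ outside $I(\bar x)$. An incentive $p$ is \emph{strict} for $\bar x$ if the $i$-th entry of $G_0(\bar x)+p$ is zero for $i\in I(\bar x)$, positive when $\bar x_i=\min\X_i$, and negative when $\bar x_i=\max\X_i$. A strict incentive always exists, and it makes $\bar x$ an equilibrium.

\subsection{Proof of Lemma~\ref{lem:test}}
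\begin{proof}
\emph{Necessity.} Fix $\bar x$ and $g\ge0$, and put $I=I(\bar x)$. Let $\bar p$ be strict for $\bar x$ in the game with pseudo-gradient $G_0(x)+gx$. For $x$ near $\bar x$ in its face, let $p(x)$ equal $-G_0(x)-gx$ on $I$ and $\bar p$ elsewhere. By strictness, $x=x_g^*(p(x))$. Hence $(m+g)\|x-\bar x\|\le M\|p(x)-\bar p\|$. Taking $x=\bar x+tv$ and $t\to0$ gives~\eqref{eq:test}.

\emph{Sufficiency.} We use the method of continuity~\cite{gt}. Call $g\ge0$ \emph{regular} if $x_g^*$ is single-valued and Lipschitz on $\R^n$. All large $g$ are regular, because $G_0(x)+gx$ is then strongly monotone~\cite[Theorem~2.3.3]{fp}.

Let $g$ be regular. The preimages of the faces under $x_g^*$ form a finite Borel partition of $\R^n$. By the theorems of Rademacher and Lebesgue, almost every $p$ is a point of differentiability of $x_g^*$ and a density point of its own part. Fix such a $p$, and put $x=x_g^*(p)$ and $I=I(x)$. For $p'$ in the same part, the coordinates of $x_g^*(p')$ outside $I$ are constant, and $G_0(x_g^*(p'))+gx_g^*(p')+p'$ vanishes on $I$. These identities may be differentiated at a density point. So for any $h\in\R^n$, the vector $v=\D x_g^*(p)h$ lies in $\R^I$ and satisfies $(A(x)+g\I)v=-h_I$, where $h_I$ is the restriction of $h$ to $I$. Since the norm is absolute, \eqref{eq:test} gives $\|\D x_g^*(p)\|\le M/(m+g)$. This holds almost everywhere, so $x_g^*$ is $M/(m+g)$-Lipschitz.

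Now let $g'\ge0$ satisfy $|g'-g|\le m/(2M)$. A point $x$ solves~\eqref{eq:vi} for $g'$ if and only if $x=x_g^*(p+(g'-g)x)$. The right side is a $\frac12$-contraction in $x$ and is Lipschitz in $p$, so $g'$ is regular. Finitely many such steps reach any $g\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:classes}}
\begin{proof}
We verify~\eqref{eq:test}, writing $A=A(x)$.

\emph{Claim (i).} This follows from $v^\top(A+g\I)v\ge(\mu+g)\|v\|_2^2$.

\emph{Claim (ii).} Let $v\in\R^{I(x)}$ have $\|v\|_\infty=1$. Choose $i$ with $v_i(\D G_0(x)v)_i\ge\mu$. Then $i\in I(x)$, the numbers $v_i$ and $(Av)_i$ have the same sign, $|(Av)_i|\ge\mu$, and $|v_i|\ge\mu/L$. Hence $\|(A+g\I)v\|_\infty\ge(L+g)\mu/L$. A matrix $P$ is a $P$-matrix if and only if $\max_iv_i(Pv)_i>0$ for every $v\ne0$~\cite{fiedler}. The last statement follows from this by compactness.

\emph{Claim (iii).} Let $p$ be strict for $x$. Then $x$ is a rest point, so $x=x^*(p)$. Near $x$ on its face, the coordinates outside $I(x)$ do not move and the projection is inactive on the others. Linearizing the flow at $x$ gives $\|e^{-t\eta A}\|\le Me^{-\lambda t}$. Therefore
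\[\|(A+g\I)^{-1}\|=\Big\|\eta\int_0^\infty e^{-t\eta(A+g\I)}dt\Big\|\le\frac{M}{\lambda/\eta+g}.\]

\emph{Claim (iv).} By (ii), it suffices to show that $P=\D G_0$ is a $P$-matrix. This is the box version of a theorem of~\cite{stw}. Otherwise, some $v\ne0$ has $v_i(Pv)_i\le0$ for all $i$. Let $x_i=\min\X_i$ if $v_i\ge0$, and $x_i=\max\X_i$ if $v_i<0$. For small $t>0$, the point $x'=x+tv$ lies in $\X$. Set $p_i=-(G_0(x'))_i$ when $v_i\ne0$, and take $p_i$ large when $v_i=0$. Then $x'$ is an equilibrium. So is $x$, because $(G_0(x)+p)_i=-t(Pv)_i$ whenever $v_i\ne0$. This contradicts uniqueness.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:haar}}
\begin{proof}
Condition on the algorithm's random seed. We may assume that it makes exactly $t$ queries to $U^\top$ and ends with one extra query $U\xi$. With its $j$-th query to $U^\top$, we also reveal $u_j=U^\top u_{j-1}$.

At each stage, the answers determine $U$ on a subspace $V$. Put $W=UV$, so that $\dim W\le K$. By induction and the invariance of Haar measure, given the answers, $U$ restricts to a uniformly distributed isometry from $V^\perp$ onto $W^\perp$. Let $P_W$ be the orthogonal projection onto $W$. Track $Z=\|P_Wu_j\|_2^2$, where $j$ counts the queries to $U^\top$ made so far. Initially $Z=0$.

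A query to $U$ either leaves $W$ unchanged or adds a uniformly distributed direction in $W^\perp$. Since $u_j$ is already known, this raises $Z$ by at most $1/(d-K)\le2/d$ in expectation.

A query $U^\top a$ replaces $W$ by $W'=W+\operatorname{span}\{a,u_j\}$, which is known before the answer. Write
\[u_{j+1}=U^\top P_Wu_j+U^\top(\I-P_W)u_j.\]
The first term is known and has squared norm $Z$. The second is uniform on a sphere of radius at most one in $V^\perp$, and has mean zero. Hence the conditional expectation of $\|P_{W'}u_{j+1}\|_2^2$ is at most $Z+K/(d-K)\le Z+2K/d$.

At the end, $\E Z\le2(Q+1+tK)/d\le2(t+1)K/d$. Since $U\xi\in W$, we have $(u_{t+1}^\top\xi)^2=(u_t^\top U\xi)^2\le Z$.
\end{proof}

\end{document}
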